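\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\pf}{\noindent\textsc{Proof.}\ }
\newcommand{\epf}{\hfill$\dashv$\medskip}
\newcommand{\win}[1]{[\![#1]\!]}
\newcommand{\ia}{\mathsf{a}}
\newcommand{\ib}{\mathsf{b}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\jj}{\mathsf{j}}
\newcommand{\Ops}{\mathcal{O}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}
\title{Lower Bounds for Axiomatizing Weighted Modal Logics of Multi-Relational Fuzzy Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Weighted Modal Logics of Fuzzy Contexts}
\institute{}
\maketitle

\begin{abstract}
Howlader and Liau have proposed a weighted modal logic, with a finite list of axiom schemes, for fuzzy formal contexts whose relations are combined by minimum, maximum, and complement. We show that no finite list of schemes is complete once relations may also be combined by a \emph{continuous semialgebraic t-norm other than the minimum}. The bound covers all finitary rules that are closed under substitution and preserve truth in finite models. It allows arbitrary side conditions on the real weights and grants all identities between relation terms. We also count the weights, other than $0$ and $1$, that a single rule must mention. Over finite contexts, three are necessary and sufficient for the {\L}ukasiewicz t-norm. For the product there is no bound, already for formulas with two relations and rational weights. For formulas with any number of relations and real weights, adding finitely many semialgebraic connectives to the product does not restore a bound.
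\end{abstract}

\section{Introduction}
Formal concept analysis starts from a set of objects, a set of attributes, and an incidence relation between them. Its derivation operators are sufficiency modalities, and the approximation operators of rough set theory are necessity modalities. Boolean modal logic~\cite{GPT,GP} has both kinds, and a two-sorted version of it has been developed for formal contexts in~\cite{HL1}.

For fuzzy incidence relations, Howlader and Liau~\cite{HL2} attach a weight $c\in[0,1]$ to each modality. A formula can then say that an object has all attributes of some kind to degree at least $c$. Their most expressive logic, {\bf 2WBML}, deals with several fuzzy relations at once and combines them by minimum, maximum, and $1-x$. Its proposed axiomatization consists of finitely many schemes and a rule (EQ) that imports equations between relation terms.

The minimum is only one of the usual fuzzy intersections. The derivation operators of~\cite{HL2} are themselves defined from the {\L}ukasiewicz t-norm, and the product is another common choice. Since (EQ) leaves the algebra of relations to an external mechanism, one might expect to accommodate another t-norm by changing that algebra and adding a few schemes.

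Known results on reasoning with degrees point the same way. {\L}ukasiewicz logic with one fixed rational threshold of designation has a finite formalization (see~\cite{Rose}). Varying thresholds can be handled by adding truth constants, as in rational Pavelka logic~\cite{Haj}. Fagin, Riegel, and Gray~\cite{FRG} give a complete calculus for arbitrary real-valued connectives, which is extended to modal and first-order languages in~\cite{BFN}. Their sentences constrain the values of arbitrarily many formulas jointly. In contrast, a weighted modality carries one term and one threshold, and thresholds cannot occur inside terms.

We prove that, in this format, finite axiomatizability stops at the minimum, at least among continuous semialgebraic t-norms. That class includes the {\L}ukasiewicz and product t-norms, the Hamacher family, the Yager t-norms with rational parameter, and their finite ordinal sums. By a calculus we mean a set of finitary rules that preserve truth in finite models and are applied under substitution. Its \emph{width} is the largest number of weights in $(0,1)$ in one rule. Our results are the following.
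\begin{enumerate}
\item For a continuous semialgebraic t-norm other than the minimum, no calculus with finitely many schemes is complete (Theorem~\ref{main}).
\item For the product, no calculus of finite width is complete, even for formulas with two relations and rational weights (Theorem~\ref{prod}).
\item For any finite set of semialgebraic connectives that contains the product, no calculus of finite width is complete for the full language (Theorem~\ref{robust}).
\item For the {\L}ukasiewicz t-norm, the least width of an axiomatization of finite contexts is exactly three (Theorem~\ref{luk}).
\end{enumerate}
We also check that the minimum has to be excluded from the first statement. We know of no earlier lower bounds for these logics. The obstructions are arithmetical. For example, finitely many {\L}ukasiewicz schemes can divide a weight by only finitely many primes. The third result rests on the essential dimension of the symmetric group~\cite{BR,RY}.

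Section~\ref{sec2} fixes the logics and the notion of a calculus. Section~\ref{sec3} turns underivability into a question about sets of real numbers. Section~\ref{sec4} proves the first result, and Section~\ref{sec5} treats width. Section~\ref{sec6} lists open questions. The longer auxiliary proofs are in the appendices.

\section{Preliminaries}\label{sec2}
\subsection{Weighted modal logic of multi-relational contexts}
Let $\Ops$ be a finite set of operations on $[0,1]$. We always assume that it contains $0$, $\min$, $\max$, and $1-x$, written $\mathsf 0$, $\cap$, $\cup$, and an overbar. For a t-norm $*$, the set $\Ops_*$ consists of these four operations and $*$. An \emph{index} is an $\Ops$-term over an infinite set of primitive indices $\ia,\ib,\ldots$. An \emph{assignment} $z$ gives each primitive index a value in $[0,1]$, and $\ii(z)$ is the resulting value of the index $\ii$. A \emph{constraint} is an expression $\ii\geq c$ with $c\in[0,1]$, or $\ii>c$ with $c\in[0,1)$. We call $c$ its \emph{weight}.

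Formulas have two sorts, one for objects and one for attributes. Each sort has its own propositional symbols and is closed under the Boolean connectives. If $C$ is a constraint and $\phi$ has one sort, then $\win{C}\phi$ is a formula of the other sort.

A \emph{model} consists of nonempty sets $G$ and $M$, an assignment $z_{gm}$ for every $(g,m)\in G\times M$, and a valuation of the propositional symbols. Thus $\ii$ denotes the fuzzy relation $(g,m)\mapsto\ii(z_{gm})$. Writing $|\psi|$ for the truth set of $\psi$, and with $\inf\emptyset=1$, we put
\[g\models\win{\ii\geq c}\psi\quad\mbox{iff}\quad\inf_{m\in|\psi|}\ii(z_{gm})\geq c.\]
The clauses for $>$ and for attributes are analogous. In a finite model, $g\models\win{C}\psi$ iff $z_{gm}$ satisfies $C$ for all $m\in|\psi|$. A formula is \emph{valid} if it is true everywhere in every model.

In the notation of~\cite{HL2}, our modalities are $\win{c}^{\ii}$ and $\win{c^+}^{\ii}$. We read $\win{1^+}^{\ii}\phi$ as $\bot$ and the necessity formula $[x]^{\ii}\phi$ as $\win{x}^{\overline\ii}\neg\phi$, in agreement with the semantics given there. Hence $\Ops_{\min}$ gives the language of {\bf 2WBML}.

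We write $C_1,\ldots,C_n\models C_0$, and speak of an \emph{entailment}, if every assignment satisfying $C_1,\ldots,C_n$ satisfies $C_0$. Its \emph{Horn formula} is
\[\win{C_1}q\wedge\cdots\wedge\win{C_n}q\rightarrow\win{C_0}q,\]
where $q$ is a propositional symbol. This formula is true in all finite models. It is valid if all the constraints are non-strict.

\subsection{Calculi}
\begin{definition}{\rm
A \emph{rule} consists of finitely many premises, possibly none, and a conclusion. It is \emph{sound} if its conclusion is true everywhere in each finite model in which its premises are true everywhere. Its \emph{instances} arise by substituting formulas for propositional symbols and indices for primitive indices.

A \emph{calculus} is a set of sound rules. A derivation may use their instances, all tautologies, modus ponens, and
\begin{quote}
(EQ)\quad $\win{\ii\geq c}\phi\equiv\win{\jj\geq c}\phi$ and $\win{\ii>c}\phi\equiv\win{\jj>c}\phi$, whenever $\ii$ and $\jj$ define the same function.
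\end{quote}
A calculus is \emph{complete} if it derives every valid formula. It is \emph{finite} if it has finitely many rules up to a change of weights. Its \emph{width} is the supremum, over its rules, of the number of distinct weights in $(0,1)$ occurring in the rule.}
\end{definition}

A finite calculus is thus a finite list of schemes with arbitrary side conditions on the weights. Weights inside substituted formulas do not count towards the width.

The system of~\cite{HL2} is a finite calculus once its strict symmetry axioms, such as $\varphi\rightarrow\win{c^+}\win{c^+}\varphi$, are restricted to $c<1$. Even then, these axioms can fail in infinite models: take $c=0$, $\varphi=\top$, and one object whose attributes have degrees $1,\frac12,\frac13,\ldots$. This is why we ask for soundness only on finite models. Since completeness concerns only formulas true in all models, our lower bounds apply to the logic of finite contexts, to the logic of all contexts, and to every class in between.

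\subsection{T-norms, semialgebraic functions, and fields}
A set or function is \emph{semialgebraic over} a field $F\subseteq\RR$ if it, or its graph, is given by a Boolean combination of polynomial inequalities with coefficients in $F$. We use the basic theory in~\cite{BCR}. First-order definitions preserve this property. If $f$ is semialgebraic over $F$, there is a \emph{degree bound} $N$ such that $f(c)$ has degree at most $N$ over $F(c)$ for every tuple $c$. Indeed, one of the defining polynomials must vanish at $(c,f(c))$ without vanishing identically in the last variable. A set is \emph{semilinear} if affine inequalities suffice. By Fourier--Motzkin elimination~\cite{Sch}, first-order definitions preserve semilinearity too. Semilinear functions are piecewise affine.

We need the structure theorem for continuous t-norms~\cite{KMP}. The non-idempotent elements of such a t-norm $*$ form disjoint open intervals, its \emph{components}. Each component $J=(\alpha,\beta)$ has a continuous strictly decreasing \emph{generator} $h:[\alpha,\beta]\rightarrow[0,\infty]$ with $h(\beta)=0$ and
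\[h(x*y)=\min(h(x)+h(y),h(\alpha))\qquad(x,y\in[\alpha,\beta]).\]
If $x$ and $y$ do not lie in one component, then $x*y=\min(x,y)$. A semialgebraic t-norm has finitely many components, and only the minimum has none.

Finally, let $p$ be a prime and $E$ a field of characteristic $0$. Within a fixed algebraically closed field, $E^{(p)}$ denotes the union of all finite Galois extensions of $E$ whose degree is prime to $p$.

\begin{lemma}\label{closure}{\rm
$E^{(p)}$ is a field, and its elements have degree prime to $p$ over $E$. The operation $E\mapsto E^{(p)}$ is monotone and idempotent. An element of degree less than $p$ over $E^{(p)}$ belongs to $E^{(p)}$.}
\end{lemma}
\pf The Galois group of a compositum embeds in the product of the Galois groups, and enlarging the base field replaces a Galois group by a subgroup. This gives the first sentence and monotonicity. An element of $(E^{(p)})^{(p)}$ lies in a tower $E\subseteq E_1\subseteq E_2$ of two finite Galois steps of degree prime to $p$. The normal closure of $E_2$ over $E$ is a compositum of such extensions of $E_1$, so its degree is prime to $p$. This gives idempotence. The last claim follows because $p\nmid n!$ for $n<p$.\epf

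\section{Bound Functions and Forced Weights}\label{sec3}
A rule may have any modal depth. The following device lets us disregard everything in it except its constraints.

Let $\Phi$ be a set of constraints. A \emph{$\Phi$-valuation} gives a truth value to every formula of either sort, respects the Boolean connectives, and makes $\win{C}\phi$ true iff $C\in\Phi$ or $\phi$ is false. Its values on propositional symbols can be chosen freely. We call $\Phi$ \emph{realizable} on a finite set $\Xi$ of constraints if there is a nonempty finite set $Y$ of assignments such that a member of $\Xi$ lies in $\Phi$ iff all members of $Y$ satisfy it. For a substitution $\sigma$ of indices, let $\Phi^\sigma=\{C\mid\sigma C\in\Phi\}$.

\begin{lemma}\label{pseudo}{\rm
Suppose that $\Phi$ does not distinguish indices defining the same function. Suppose also that $\Phi^\sigma$ is realizable on the constraints of $R$, for every $\sigma$ and every rule $R$ of a calculus. Then the calculus derives no Horn formula with $C_1,\ldots,C_n\in\Phi$ and $C_0\notin\Phi$.}
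\end{lemma}
\pf Fix a $\Phi$-valuation $w$ that makes $q$ true. It falsifies such a Horn formula, so it is enough to show that it makes every derivable formula true. Tautologies, modus ponens, and (EQ) are immediate.

Consider the instance of a rule $R$ under a substitution $\tau$ that acts on indices as $\sigma$. Then $w'=w\circ\tau$ is a $\Phi^\sigma$-valuation. Let $z_0,\ldots,z_{s-1}$ realize $\Phi^\sigma$ on the constraints of $R$. Take $G$ and $M$ to be copies of $\ZZ/s\ZZ$, and put $z_{gm}=z_{g+m}$. Let each propositional symbol be true everywhere or nowhere, according to $w'$. Every row and every column lists all of $z_0,\ldots,z_{s-1}$. By induction, each subformula of $R$ is true everywhere or nowhere, according to $w'$. As $R$ is sound, $w'$ makes its conclusion true if it makes its premises true.\epf

\begin{definition}{\rm
Let $\ii_1,\ldots,\ii_r$ be the indices of the constraints of a rule. The \emph{bound functions} of the rule are
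\[\mu_k(c_1,\ldots,c_r)=\inf\{\ii_k(z)\mid\ii_l(z)\geq c_l\mbox{ for all }l\}\qquad(1\leq k\leq r).\]
A number $d$ is \emph{forced over} $K\subseteq[0,1]$ if there is an entailment $C_1,\ldots,C_n\models\ii\geq d$ whose premises are non-strict, have weights in $K$, and are satisfied by some assignment $y$ with $\ii(y)=d$. We call $y$ a \emph{witness}.}
\end{definition}

\begin{lemma}\label{tight}{\rm
Let $\{0,1\}\subseteq Q\subseteq K\subseteq[0,1]$ with $Q$ dense, and let $L\subseteq[0,1]$ be closed under $\Ops$. Assume the following for every rule $R$ of a calculus: if each $c_l$ lies in $Q$ or is a weight of $R$ lying in $K$, then no $\mu_k(c_1,\ldots,c_r)$ is a weight of $R$ lying in $L\setminus K$.

If some $d\notin K$ is forced over $K$ with an $L$-valued witness, then the Horn formula of the forcing entailment is valid and underivable.}
\end{lemma}
\pf For an assignment $y$, let $\Phi_y$ consist of the constraints that $y$ satisfies, except those of the form $\ii\geq c$ with $c=\ii(y)\notin K$. If $y$ is the witness, $\Phi_y$ contains the premises of the entailment and omits its conclusion. Moreover, $\Phi_y^\sigma=\Phi_{y'}$ for the $L$-valued assignment $y'(\ia)=(\sigma\ia)(y)$. By Lemma~\ref{pseudo}, it remains to realize $\Phi_y$ on the constraints of $R$, for every $L$-valued $y$.

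Put $c_l=\ii_l(y)$ if this number is $0$ or is a weight of $R$ lying in $K$. Otherwise choose $c_l\in Q$ below $\ii_l(y)$ and above every weight of $R$ that is smaller than $\ii_l(y)$. Let $Z$ be the set of assignments with $\ii_l\geq c_l$ for all $l$. Then $y\in Z$, and every member of $Z$ satisfies those constraints of $R$ that lie in $\Phi_y$.

Any other constraint of $R$ either fails at $y$ or has the form $\ii_k\geq c$ with $c=\ii_k(y)\in L\setminus K$. In the second case, $\mu_k(c_1,\ldots,c_r)\leq c$ because $y\in Z$, and equality is excluded by assumption. So this constraint also fails somewhere in $Z$. Let $Y$ consist of $y$ and one violating member of $Z$ for each such constraint.\epf

A finite calculus has finitely many bound functions, since they do not depend on the weights. Taking $Q=K$ and $L=[0,1]$ gives the form of the lemma that we use for such calculi.

\begin{corollary}\label{cor}{\rm
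If a dense set $K\subseteq[0,1]$ contains $0$ and $1$ and is closed under the bound functions of a complete calculus, then it contains every number forced over it.}
\end{corollary}

\begin{example}\label{exluk}
Take a finite calculus for the {\L}ukasiewicz t-norm $x*y=\max(x+y-1,0)$. Its bound functions are piecewise affine with rational coefficients. If $n$ is an even common denominator of these coefficients, then $K=\ZZ[1/n]\cap[0,1]$ is closed under the bound functions. Let $\ia^p$ be the $p$-fold $*$-power of $\ia$. By Lemma~\ref{tight}, the valid formula
\[\textstyle\win{\ia^p\geq\frac12}q\rightarrow\win{\ia\geq1-\frac1{2p}}q\]
is underivable for every prime $p\nmid n$. It has one relation and rational weights.
\end{example}

\section{Finite Calculi for Semialgebraic T-Norms}\label{sec4}
\begin{theorem}\label{main}{\rm
Let $*$ be a continuous semialgebraic t-norm other than the minimum. Then no finite calculus for $\Ops_*$ is complete.}
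\end{theorem}

Throughout this section we assume that a complete finite calculus exists. We show that $*$ and $1-x$ must then be piecewise affine in suitable coordinates, after which the argument of Example~\ref{exluk} applies.

Let $*$ be semialgebraic over a finitely generated field $F$, and let $N$ be a common degree bound for the bound functions. For a prime $p>N$ and a field $E$ with $F\subseteq E\subseteq\RR$, the set $E^{(p)}\cap[0,1]$ is closed under the bound functions by Lemma~\ref{closure}. Corollary~\ref{cor} gives
\begin{equation}\label{eq1}
\mbox{every number forced over $E\cap[0,1]$ lies in $E^{(p)}$.}
\end{equation}

\subsection{Circuits}
A \emph{circuit} consists of primitive indices $x_0,\ldots,x_s$, base values $a_0,\ldots,a_s\in(0,1)$, and equations $\ii_k(x_0,\ldots,x_k)=c_k$ for $1\leq k\leq s$, with real $c_k$. We require that the base values solve the equations and that, near $(a_0,\ldots,a_k)$, the $k$-th equation defines $x_k$ as a continuous function of the earlier variables. The circuit \emph{computes} the resulting germ $x_0\mapsto x_s$ at $a_0$. We write $X$ for the identity germ.

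\begin{lemma}\label{circuit}{\rm
If a circuit computes a nonconstant analytic germ $f$, then $X\in\CC(f)^{(p)}$ for every prime $p>N$.}
\end{lemma}
\pf Let $F'=F(c_1,\ldots,c_s)$. Choose a small rational box around the base values in which every solution has $x_s=f(x_0)$. Near $a_0$, the function $f$ is semialgebraic over $F'$, so it is algebraic over $F'(X)$. Choose a rational interval close to $a_0$ on which $f$ is injective and whose points all extend to solutions in the box. Pick $t$ in this interval transcendental over $F'$.

An equation $\ii=c$ amounts to the two constraints $\ii\geq c$ and $\overline\ii\geq1-c$. The circuit, the box, the interval, and the equation $x_s=f(t)$ form a solvable system that entails $x_0=t$. Its weights lie in $F'(f(t))$, so $t\in F'(f(t))^{(p)}$ by~(\ref{eq1}). Since $t$ is transcendental, evaluation at $t$ is an isomorphism from $F'(X,f)$ onto $F'(t,f(t))$. Hence $X\in F'(f)^{(p)}\subseteq\CC(f)^{(p)}$.\epf

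\begin{lemma}\label{gen}{\rm
Let $h$ be the generator of a component $J$. All but finitely many points of $J$ are \emph{regular}, meaning that $h$ is analytic there with nonzero derivative. If $h$ is semialgebraic near one point of $J$, it is semialgebraic on $J$.}
\end{lemma}
\pf See Appendix~A.\epf

Circuits can add in the coordinate given by a generator. Say that a variable with base value $a\in J=(\alpha,\beta)$ \emph{holds} $u$ if its value is
\[e_a(u)=h^{-1}(h(a)+u).\]
Given $a$, choose a regular $b\in J$ so close to $\beta$ that $h(a)+h(b)$ and $3h(b)$ are less than $h(\alpha)$. Let $x,x',x''$ hold small numbers $u,u',u''$. With base values $a,b$ in the first line and $b,b,b$ in the second,
\begin{align}
x*x'=a*b&\quad\mbox{iff}\quad u+u'=0,\label{eq2}\\
x*x'*x''=b*b*b&\quad\mbox{iff}\quad u+u'+u''=0.\label{eq3}
\end{align}
Equation~(\ref{eq2}) also holds with $b$ in place of $a$. So a circuit can negate, add, and subtract numbers held at $b$, and can copy numbers between $a$ and $b$.

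\subsection{Linearization}
We use Weierstrass's theorem on algebraic addition theorems, in the form for germs due to Phragm\'en~\cite{Phr}. Let $e$ be a nonconstant holomorphic germ at $0$ such that $e(u)$, $e(v)$, and $e(u+v)$ satisfy a nonzero polynomial equation. Then $e$ is algebraic over $\CC(\xi)$, where $\xi(u)$ is $u$, or $\exp(\lambda u)$ with $\lambda\neq0$, or a Weierstrass function $\wp(u)$.

\begin{lemma}\label{alg}{\rm
The generator of every component is semialgebraic on that component.}
\end{lemma}
\pf Take $b$ as above and let $e=e_b$. Near $b$, the value $e(u+v)$ is the only $x$ with $x*b=e(u)*e(v)$. It is thus a semialgebraic function of $e(u)$ and $e(v)$, and Weierstrass's theorem applies to $e$. If $\xi(u)=u$, then $h$ is semialgebraic near $b$, and Lemma~\ref{gen} finishes the proof.

Otherwise, choose a prime $p>N$ that exceeds the degree of $e$ over $\CC(\xi)$ and the degree of $\xi$ over $\CC(e)$. Repeated addition computes $e(u)\mapsto e(pu)$. Lemmas~\ref{closure} and~\ref{circuit} give
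\[\xi(u)\in\CC(e(u))^{(p)},\qquad e(u)\in\CC(e(pu))^{(p)},\qquad e(pu)\in\CC(\xi(pu))^{(p)}.\]
Hence $\xi(u)\in\CC(\xi(pu))^{(p)}$. But the degree of $\xi(u)$ over $\CC(\xi(pu))$ is $p$ for the exponential and $p^2$ for $\wp$, a contradiction.\epf

Lemma~\ref{alg} already settles the product, whose generator is $-\log x$. In general we must also look at how $1-x$ interacts with the generators. The next proof extracts an approximate multiplication from a nonlinear function, an idea familiar from the study of reducts of the real field~\cite{MPP}.

\begin{lemma}\label{affine}{\rm
Let $J$ and $J_1$ be components, possibly equal, with generators $h$ and $h_1$. On $\{x\in J\mid1-x\in J_1\}$, the value $h_1(1-x)$ is a piecewise affine function of $h(x)$, with finitely many pieces.}
\end{lemma}
\pf Let $a\in J$ and $1-a\in J_1$ be regular, and put
\[\theta(u)=h_1(1-e_a(u))-h_1(1-a).\]
This germ is analytic, with $\theta(0)=0$ and $\theta'(0)\neq0$. It suffices to prove $\theta''(0)=0$ for every such $a$. Suppose that $\theta''(0)\neq0$.

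Choose $b\in J$ for $a$, and $b_1\in J_1$ for $1-a$, as above. If $x$ holds $u$ at $a$ and $x'$ holds $u'$ at $b_1$, the equation $\overline x*x'=(1-a)*b_1$ says that $\theta(u)+u'=0$. It can be solved for either variable. Using it together with (\ref{eq2}) and (\ref{eq3}) in both components, a circuit can pass from numbers $u,v$ held at $b$ to the number
\[B(u,v)=\theta^{-1}\bigl(\theta(u+v)-\theta(u)-\theta(v)\bigr),\]
again held at $b$. The function $B$ vanishes on both axes. It is $uv$ times an analytic function whose value at the origin is $\theta''(0)/\theta'(0)\neq0$. Define $P_1(u)=u$ and $P_{k+1}(u)=B(u,P_k(u))$. Then $P_k$ vanishes to order exactly $k$ at $0$.

For a prime $p>N$, a circuit computes $f=e_b\circ P_p\circ e_b^{-1}$, and $f-b$ vanishes to order exactly $p$ at $b$. The order of vanishing at $b$ is a valuation with value group $\ZZ$ on $\CC(X,f)$ and $p\ZZ$ on $\CC(f)$. The ramification indices of a finite Galois extension divide its degree. So every such extension of $\CC(f)$ containing $X$ has degree divisible by $p$. This contradicts Lemma~\ref{circuit}.\epf

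\noindent\textsc{Proof of Theorem~\ref{main}.}
Choose a finite set $D\subseteq[0,1]$, closed under $1-x$, that contains $0$, the endpoints of the components, and the break points from Lemma~\ref{affine}. The \emph{cells} are the points of $D$ and the open intervals between them. Put $\chi(x)=0$ for $x\in D$. For $x\notin D$, put
\[\chi(x)=\begin{cases}
h(x)&\mbox{if $x$ is in a component with generator $h$,}\\
h(1-x)&\mbox{if $x$ is in none, and $1-x$ is in one with generator $h$,}\\
x&\mbox{otherwise.}
\end{cases}\]
On each open cell, $\chi$ is a monotone homeomorphism onto an interval. Call a relation on $[0,1]$ \emph{linear} if $\chi$ maps its restriction to each product of cells to a semilinear set. The order is linear. So is the graph of $*$, by the structure theorem, and so is the graph of $1-x$, by Lemma~\ref{affine} and the definition of $\chi$. Linear relations are closed under Boolean operations and projections. Hence the bound functions have linear graphs.

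It follows that $\chi(\mu(c_1,\ldots,c_r))$, for a bound function $\mu$, is always the value at $(\chi(c_1),\ldots,\chi(c_r))$ of one of finitely many affine functions. Let $A\subseteq\RR$ be the ring generated by $\frac12$ and all their coefficients. The set $K=\chi^{-1}(A)$ is dense, contains $0$ and $1$, and is closed under the bound functions.

The residue fields of a finitely generated ring at its maximal ideals are finite. So there is a prime $p$ with $1/p\notin A$. As $*$ is not the minimum, it has a component, with generator $h$ say. Take $\delta=2^{-n}$ so small that $h^{-1}((0,\delta])$ lies in one open cell. Put $c=h^{-1}(\delta)$ and $d=h^{-1}(\delta/p)$. Then $c\in K$ and $d\notin K$. But $\ia^p\geq c$ is equivalent to $\ia\geq d$, so $d$ is forced over $K$. This contradicts Corollary~\ref{cor}.\epf

All forcing entailments in this section use only $*$ and complement. The theorem therefore also holds when $*$ and its dual replace the minimum and maximum in the language.

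\section{The Number of Weights in a Rule}\label{sec5}
An infinite calculus can still be simple if each of its rules relates only a few weights. By this measure, the {\L}ukasiewicz and product t-norms behave differently.

\subsection{The product t-norm}
\begin{theorem}\label{prod}{\rm
Let $*$ be the product. No calculus for $\Ops_*$ of finite width derives all valid formulas with two primitive indices and rational weights.}
\end{theorem}
\pf Let the width be less than $r$, where $r\geq2$, and take distinct primes $p_1,\ldots,p_r$. Write $(s,t)$ for the assignment with $\ia=s$, $\ib=t$, and all other primitive indices $0$. Put $y_j=(0,1/p_j)$. Let $\Phi$ consist of the constraints satisfied by all $y_j$, except those of the form $\ii\geq1$ that fail at $(\frac12,\frac12)$. Collapsing the interval $(0,1)$ to one point is a congruence for $\Ops_*$. So a constraint $\ii\geq1$ holds either at all points of the open square or at none.

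Let $\Xi$ be a finite set of constraints with fewer than $r$ weights in $(0,1)$. The sets $\ZZ[1/p_j]\cap(0,1)$ are pairwise disjoint, so for some $j$ none of these weights lies in $\ZZ[1/p_j]$. All values $\ii(y_j)$ do lie in that ring. By continuity, a point $z$ of the open square close to $y_j$ satisfies every member of $\Xi\cap\Phi$ of weight less than $1$. It satisfies those of weight $1$ by the congruence. Every member of $\Xi\setminus\Phi$ fails at $z$ or at some $y_l$. Thus $\{y_1,\ldots,y_r,z\}$ realizes $\Phi$ on $\Xi$. Substitution does not change weights, and a realization of $\Phi$ on $\sigma\Xi$ yields one of $\Phi^\sigma$ on $\Xi$. Hence Lemma~\ref{pseudo} applies.

Fix a rational $\varepsilon>0$ below all $1/p_j$. For $0<\rho<1$, the polynomials $(1-x^k)^{\lfloor\rho^{-k}\rfloor}$ tend to $1$ when $x<\rho$ and to $0$ when $x>\rho$ (cf.~\cite{Jew}). Using these polynomials, their complements, and maxima, we obtain indices $\jj_1,\ldots,\jj_r$ in $\ib$ such that $\jj_j(y_j)\leq\varepsilon$ and $\jj_j(y_l)\geq1-\varepsilon$ for $l\neq j$. Then $\Phi$ contains the constraints
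\[\overline{\jj_1\cap\cdots\cap\jj_r}\geq1-\varepsilon,\qquad
\jj_j\cup\ib\geq\frac1{p_j},\qquad
\jj_j\cup(\overline\ia*\overline\ib)\geq1-\frac1{p_j}\qquad(1\leq j\leq r).\]
Any assignment satisfying them has $\jj_j\leq\varepsilon$ for some $j$. It then has $\ib\geq1/p_j$ and $(1-\ia)(1-\ib)\geq1-1/p_j$, and so $\ia=0$. These constraints therefore entail $\overline\ia\geq1$, which is not in $\Phi$. The Horn formula is valid and underivable.\epf

\subsection{Adding connectives to the product}
The last proof depends on a congruence, which a further connective such as truncated sum would destroy. With more relations and transcendental weights, however, the lower bound survives. The added operations need not be continuous. They may include residua, the {\L}ukasiewicz connectives, the hedge $\sqrt x$, and finitely many real constants.

\begin{theorem}\label{robust}{\rm
Let $\Ops$ be a finite set of semialgebraic operations that contains the product. Then no calculus for $\Ops$ of finite width is complete.}
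\end{theorem}

The algebraic input is a form of the known lower bound $\lfloor n/p\rfloor$ for the essential dimension of $S_n$ at $p$~\cite{BR,RY}. Appendix~B proves it in the form that we need.

\begin{lemma}\label{ed}{\rm
Let $p\geq5$ be prime, let $n=p(k+1)$, and let $x_1,\ldots,x_n$ be algebraically independent over $F\subseteq\RR$. Let $E=F(x_1,\ldots,x_n)$, and let $E_0$ be its subfield of symmetric functions. If $d\in E^{(p)}$ is algebraic over $F(s_1,\ldots,s_k)$ for some $s_1,\ldots,s_k\in E_0^{(p)}$, then $d\in E_0^{(p)}$.}
\end{lemma}

\noindent\textsc{Proof of Theorem~\ref{robust}.}
Let $\Ops$ be semialgebraic over a finitely generated field $F$. Let $p\geq5$ be a prime above the degree bounds of the operations. Given a calculus of width $k$, choose $x_1,\ldots,x_n\in(0,1)$ as in Lemma~\ref{ed}. Let $Q$, $K$, and $L$ be the intersections of $[0,1]$ with $\QQ$, $E_0^{(p)}$, and $E^{(p)}$, respectively. By Lemma~\ref{closure}, $L$ is closed under $\Ops$.

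A tuple of the kind considered in Lemma~\ref{tight} has at most $k$ distinct irrational entries, all in $K$. The value of a bound function at this tuple is algebraic over the field generated by $F$ and these entries. By Lemma~\ref{ed}, it is not in $L\setminus K$. So the assumption of Lemma~\ref{tight} holds.

For $1\leq l\leq n$, impose the equations
\[\ib_l=\frac1{l+1},\qquad\prod_{j=1}^n\overline{\ib_l\cdot\ia_j}=\prod_{j=1}^n\Bigl(1-\frac{x_j}{l+1}\Bigr).\]
Their weights lie in $K$, and they have an $L$-valued solution with $\ia_j=x_j$. In any solution, the polynomials $\prod_j(1-\ia_jX)$ and $\prod_j(1-x_jX)$ agree at $0$ and at $n$ other points. So the $\ia_j$ are a permutation of the $x_j$. The index $\ia_1\cap\cdots\cap\ia_n$ now shows that $\min_jx_j$ is forced over $K$. This number has degree $n$ over $E_0$, and $p\mid n$, so it is not in $K$.\epf

\subsection{Upper bounds for finite contexts}
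\begin{theorem}\label{luk}{\rm
Let $*$ be the {\L}ukasiewicz t-norm. Some calculus for $\Ops_*$ of width three derives exactly the formulas true in all finite models. No calculus of width at most two is complete.}
\end{theorem}
\pf The first claim is proved in Appendix~C. For the second, choose $s,t\in(\frac12,1)$ such that $1,s,t$ are linearly independent over $\QQ$. Let
\[K=[0,1]\cap\bigl((\QQ+\QQ s)\cup(\QQ+\QQ t)\bigr),\qquad Q=\QQ\cap[0,1],\qquad L=[0,1].\]
Suppose that a rule has at most two weights in $(0,1)$, one of which is outside $K$. Then it has at most one irrational weight in $K$. Its bound functions are piecewise affine over $\QQ$, so their values at the tuples of Lemma~\ref{tight} lie in $K$. The assumption of that lemma therefore holds. The entailment $\ia\geq s,\ \ib\geq t\models\ia*\ib\geq s+t-1$ forces a number outside $K$.\epf

The next observation shows that the exception in Theorem~\ref{main} is needed.

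\begin{proposition}\label{min}{\rm
Some finite calculus for $\Ops_{\min}$ derives exactly the formulas true in all finite models.}
\end{proposition}
\pf See Appendix~C.\epf

\section{Concluding Remarks}\label{sec6}
Among continuous semialgebraic t-norms, the minimum is the only one for which the weighted modal logic of finite multi-relational contexts has a finite calculus. The {\L}ukasiewicz t-norm needs infinitely many schemes with at most three weights each, and the product needs unboundedly many weights.

Several questions remain. We do not know whether Theorem~\ref{main} holds for all continuous t-norms. Its proof uses irrational weights, and we have obtained rational counterexamples only for the {\L}ukasiewicz and product t-norms. It would also be useful to know which t-norms admit finite width. Finally, our lower bounds do not cover infinitary rules or rules with a freshness condition on symbols. A rule that introduces a fresh relation of constant degree looks like the most natural way around them.

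\appendix
\section{Proof of Lemma~\ref{gen}}
Write $J=(\alpha,\beta)$ and $T(x,y)=x*y$. On the open semialgebraic set $W=\{(x,y)\in J^2\mid T(x,y)>\alpha\}$ we have
\begin{equation}\label{eq4}
h(T(x,y))=h(x)+h(y).
\end{equation}
In particular, $T$ is strictly increasing in each argument on $W$. So there is a dense open semialgebraic $W_0\subseteq W$ on which $T$ is analytic and its partial derivatives $T_1,T_2$ are positive. Every fibre of $W$ over $J$ is nonempty, and $W\setminus W_0$ has dimension at most one. Hence the fibre of $W_0$ over $x$ is nonempty for all $x\in J$ outside a finite set $S$.

Let $x\notin S$. As $y$ ranges over this open fibre, $T(x,y)$ ranges over an open set. The monotone function $h$ is differentiable almost everywhere, so it is differentiable at some such $T(x,y)$. By~(\ref{eq4}), it is differentiable at $x$. Now choose $y$ in the fibre with $y\notin S$ and $T(x,y)\notin S$. Differentiating~(\ref{eq4}) in each argument gives
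\[h'(t)=h'(y)\,T_1(t,y)/T_2(t,y)\]
for $t$ near $x$. So $h$ is analytic near $x$. It is not constant there, so $h'(y)\neq0$, and hence $h'(x)\neq0$.

For $x_1<x$ in $J$, choose $y\in J$ with $x*y=x_1$. The map $t\mapsto t*y$ is a semialgebraic homeomorphism between neighbourhoods of $x$ and $x_1$. By~(\ref{eq4}), $h$ is semialgebraic near $x$ iff it is semialgebraic near $x_1$. If this holds at one point, it thus holds at all points. By analytic continuation, $h$ then satisfies a single nonzero polynomial equation on each of the finitely many intervals of $J\setminus S$. Being continuous, it is semialgebraic on $J$.\epf

\section{Proof of Lemma~\ref{ed}}
Let $m=k+1$, let $\zeta$ be a primitive $p$-th root of unity, and put $F_1=F(\zeta)$. Note that $\zeta\in E_0^{(p)}\subseteq E^{(p)}$. Since $E$ is normal over $E_0$, so is $E^{(p)}$. Choose a finite Galois extension $\Omega$ of $E_0$ inside $E^{(p)}$ that contains $E$, $\zeta$, $d$, and the $s_i$. Its group $\Gamma$ maps onto $S_n={\rm Gal}(E/E_0)$, and the kernel $H$ has order prime to $p$.

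Let $\Delta$ be the subgroup of $\Gamma$ generated by the elements of $p$-power order. Its fixed field is $\Omega\cap E_0^{(p)}$, and its image in $S_n$ is $A_n$. Suppose, for a contradiction, that $\Delta$ moves $d$. Let $\Omega'$ be generated over $F_1$ by the $\Delta$-conjugates of $d$. As $\Delta$ fixes $F_1$ and the $s_i$, these conjugates are algebraic over $F(s_1,\ldots,s_k)$. So $\Omega'$ has transcendence degree at most $k$ over $F_1$.

\medskip\noindent\emph{A faithful action on $\Omega'$.}
Let $\Delta_0$ be the kernel of the action of $\Delta$ on $\Omega'$. Its image in the simple group $A_n$ is normal. If the image were $A_n$, then $\Delta/\Delta_0$ would be a quotient of $\Delta\cap H$, and so of order prime to $p$. Being generated by elements of $p$-power order, it would be trivial, although $\Delta$ moves $d$. Hence $\Delta_0\subseteq H$.

Take the subgroup of $S_n$ generated by $m$ disjoint $p$-cycles, and let $P$ be a Sylow $p$-subgroup of its preimage in $\Gamma$. Then $P\cong(\ZZ/p\ZZ)^m$, $P\subseteq\Delta$, and $P\cap\Delta_0$ is trivial. So $P$ acts faithfully on $\Omega'$. Let $\kappa_1,\ldots,\kappa_m$ be a basis of the character group of $P$. By the normal basis theorem, there are nonzero $z_1,\ldots,z_m\in\Omega'$ with $\tau z_j=\kappa_j(\tau)z_j$ for all $\tau\in P$.

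\medskip\noindent\emph{An invariant valuation.}
The linear action of $P$ on the span of the $x_j$ is diagonalizable over $F_1$. So $E(\zeta)=F_1(w_1,\ldots,w_n)$, where $P$ multiplies each $w_j$ by roots of unity. Assign to a nonzero polynomial in the $w_j$ its lexicographically least exponent vector. This defines a $P$-invariant valuation of $E(\zeta)$ with value group $\ZZ^n$ and residue field $F_1$.

The extension $\Omega/E(\zeta)$ is Galois of degree prime to $p$. The number of extensions of the valuation to $\Omega$ divides this degree, and so does their residue degree~\cite{EP}. The $p$-group $P$ permutes these extensions and therefore fixes one of them, say $\nu$. It acts on the residue field of $\nu$ by automorphisms over $F_1$. The order of its image divides the residue degree, so this action is trivial.

Suppose that $\sum_jn_j\nu(z_j)=0$ with integers $n_j$ not all zero. The value group is torsion-free, so we may assume that their greatest common divisor is $1$. Then $\prod_jz_j^{n_j}$ is a unit on which $P$ acts by the nontrivial character $\prod_j\kappa_j^{n_j}$. Its residue is moved by $P$, which is impossible. Thus the $\nu(z_j)$ are linearly independent over $\ZZ$. Distinct monomials in the $z_j$ have distinct values, so $z_1,\ldots,z_m$ are algebraically independent over $F_1$. This gives $m\leq k$, a contradiction.\epf

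\section{Proofs of the Upper Bounds}
\subsection{Reduction to Horn formulas}
Write $\Box\phi$ for $\win{\mathsf0\geq1}\neg\phi$, which says that $\phi$ is true everywhere. The \emph{base calculus} has the following schemes in both sorts. It is finite and has width one.
\begin{itemize}
\item From $\phi\rightarrow\psi$ infer $\win{C}\psi\rightarrow\win{C}\phi$.
\item $\win{C}\bot$ and $\win{C}\phi\wedge\win{C}\psi\rightarrow\win{C}(\phi\vee\psi)$.
\item (B): $\phi\rightarrow\win{C}\win{C}\phi$.
\item (U): $\neg\Box\bot$ and $\Box\phi\rightarrow\Box\Box\Box\phi$.
\end{itemize}
The next proof adapts the copying method of Boolean modal logic~\cite{GPT,GP}.

\begin{lemma}\label{horn}{\rm
If a calculus contains the base calculus and derives, in both sorts, the Horn formulas of all entailments, then it derives exactly the formulas true in all finite models.}
\end{lemma}
\pf Instances of sound rules are sound, which gives one direction. For maximally consistent sets $\Gamma$ and $\Delta$ of opposite sorts, let
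\[\Phi(\Gamma,\Delta)=\{C\mid\win{C}\psi\in\Gamma\mbox{ for some }\psi\in\Delta\}.\]
By (B), this set equals $\Phi(\Delta,\Gamma)$. It is closed under entailment, as one sees by applying the Horn formula to the conjunction of the relevant formulas $\psi$. Each $\win{C}\neg$ is a normal box. By the existence lemma~\cite{BRV}, if $\win{C}\psi\notin\Gamma$, then some $\Delta$ has $\psi\in\Delta$ and $C\notin\Phi(\Gamma,\Delta)$.

Call $\Gamma$ and $\Delta$ \emph{linked} if $\mathsf0\geq1$ is not in $\Phi(\Gamma,\Delta)$. This is the canonical relation of $\Box$. Since $\mathsf0\geq1$ entails every constraint, the set $\Delta$ just found is linked to $\Gamma$. Given an underivable formula $\phi$, fix a connected component of the linking relation in which some set contains $\neg\phi$. By (U), it contains sets of both sorts, and any two of opposite sorts are linked.

Let $\Sigma$ be the set of subformulas of $\phi$. A \emph{type} is the intersection of $\Sigma$ with a set in the component, labelled by its sort. For an object type $s$ and an attribute type $t$, let $Y(s,t)$ be the set of assignments that satisfy each $C$ such that some $\win{C}\psi$ lies in one of the two types and $\psi$ lies in the other. If $\Gamma$ and $\Delta$ have these types, all such $C$ lie in $\Phi(\Gamma,\Delta)$. Hence every constraint outside $\Phi(\Gamma,\Delta)$ fails somewhere in $Y(s,t)$. In particular, $Y(s,t)\neq\emptyset$.

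Let $n$ exceed the number of constraints in $\phi$. Choose $z^{s,t}_j\in Y(s,t)$ for $j\in\ZZ/n\ZZ$ so that every constraint of $\phi$ that fails somewhere in $Y(s,t)$ fails at one of them. Form the finite model whose objects are the pairs $(s,j)$ and whose attributes are the pairs $(t,l)$, with the assignment $z^{s,t}_{j+l}$ between them. Read the propositional symbols off the types. By induction, a formula of $\Sigma$ is true at a point iff it belongs to the type of that point. In the modal step, one direction is the definition of $Y(s,t)$, and the other follows from the existence lemma and the choice of the $z^{s,t}_j$. So $\phi$ fails in a finite model.\epf

\subsection{The {\L}ukasiewicz t-norm}
Add to the base calculus the Horn formulas of all entailments with at most two premises. The result has width three. By Lemma~\ref{horn}, it suffices to obtain every entailment by chaining entailments of this kind.

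Work on the cube of assignments to the primitive indices concerned. Call a real-valued function on it \emph{integral} if it is continuous and piecewise affine, with finitely many pieces and integer coefficients. By McNaughton's theorem~\cite{McN}, the indices define exactly the integral functions with values in $[0,1]$. For integral $f$ and real $c$, each of the conditions $f\geq c$ and $f>c$ is equivalent to a constraint: subtract an integer to bring $c$ into $(0,1]$ or $[0,1)$, respectively, and truncate the function to $[0,1]$. We therefore treat these conditions as constraints. Two of them entail their sum, so every nonnegative integer combination of the premises is derivable by chaining.

Let the conclusion be $f\geq c$ or $f>c$. Cover the cube by finitely many rational polytopes $S$ on which all functions in the entailment are affine. Let $d_S\geq0$ be an integral function that vanishes exactly on $S$.

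By Fourier--Motzkin elimination, an unsolvable system of strict and non-strict linear inequalities with a rational matrix has a nonnegative integer combination that is a false inequality between constants. Apply this to the premises, the inequalities of $S$, and the negated conclusion, and keep the part that comes from the premises. We find that a single nonnegative integer combination of the premises implies the conclusion on $S$. Likewise, if the premises have no solution in $S$, then a single combination has none.

\medskip\noindent\emph{The conclusion is $f\geq c$.}
Call $S$ feasible if the premises have a solution in $S$. If $S$ is infeasible, the combination just described entails $d_S>0$.

If $S$ is feasible, weaken all premises to non-strict ones. By convexity, this replaces their solution set in $S$ by its closure, so they still imply $f\geq c$ on $S$. Hence some derivable non-strict constraint $C_S$ implies $f\geq c$ on $S$. The solution set of $C_S$ in the cube is a finite union of compact polytopes on which $f$ and $d_S$ are affine. At each of their vertices, $d_S>0$ or $f\geq c$. So $C_S$ entails $f+nd_S\geq c$ for all large integers $n$.

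Taking minima two at a time, we derive
\[\min_{S\ \rm infeasible}d_S>0\qquad\mbox{and}\qquad f+n\min_{S\ \rm feasible}d_S\geq c,\]
where a constraint is omitted if its family is empty. Together they entail $f\geq c$.

\medskip\noindent\emph{The conclusion is $f>c$.}
First derive $f\geq c$. For each $S$, take a derivable constraint that implies $f>c$ on $S$. With $f\geq c$, it entails $f+d_S>c$ on the whole cube. Taking minima over $S$ gives $f>c$. This completes the proof of Theorem~\ref{luk}.\epf

\subsection{The minimum}
A \emph{level} is a condition ``$\geq c$'' with $c>0$, or ``$>c$'' with $c<1$. Levels are linearly ordered by strength. We write $(\ii,x)$ for the constraint that $\ii$ meets the level $x$. Let $x\mapsto x'$ exchange ``$\geq c$'' and ``$>1-c$''. Then a number $v$ fails $x$ iff $1-v$ meets $x'$. Add to the base calculus the Horn formulas of
\begin{gather*}
\models\ii\geq0,\qquad\models(\overline{\mathsf0},x),\qquad\models\ii\cup\overline\ii\geq\tfrac12,\qquad(\ii,x),(\jj,x)\models(\ii\cap\jj,x),\\
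(\ii,x)\models(\ii\cup\jj,w)\ \mbox{ for }w\leq x,\qquad(\ii\cup\jj,x),(\overline\jj,x')\models(\ii,x).
\end{gather*}
This calculus is finite. Suppose that $(\ii_0,x_0)$ cannot be obtained from finitely many given premises by chaining these entailments and (EQ). By Lemma~\ref{horn}, it suffices to find an assignment that satisfies the premises and violates $(\ii_0,x_0)$.

Use only levels whose weights lie in a finite set $D$ that contains $0$, $\frac12$, and the given weights, and is closed under $1-x$. The indices in the primitive indices concerned, taken as functions, form a finite distributive lattice. Those obtainable at level $x$ form a filter $F_x$, which decreases with $x$. For a prime filter $P$, let $P^\dagger=\{\ii\mid\overline\ii\notin P\}$. This is an order-reversing involution on prime filters. Let $X_x$ be the set of prime filters $P$ with $F_x\subseteq P$ and $F_{x'}\subseteq P^\dagger$. The involution maps $X_x$ onto $X_{x'}$.

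Every prime filter $P\supseteq F_x$ contains a member of $X_x$. Indeed, by the last entailment, the ideal generated by the complement of $P$ and $\{\jj\mid\overline\jj\in F_{x'}\}$ is disjoint from $F_x$, and the prime filter theorem applies. So for $w<x$, every member of $X_w$ contains a member of $X_x$. Applying $\dagger$, we see that every member of $X_x$ is also contained in a member of $X_w$.

Choose $P_{x_0}\in X_{x_0}$ omitting $\ii_0$, and put $P_{x_0'}=P_{x_0}^\dagger$. One of $x_0$ and $x_0'$ is at least ``$>\frac12$''. Starting from it, choose a decreasing chain of filters $P_x\in X_x$ for all levels that are at least ``$>\frac12$''. Put $P_{x'}=P_x^\dagger$ for the other levels. The filter at ``$\geq\frac12$'' contains every $\ii\cup\overline\ii$, so it includes its own image under $\dagger$. Hence the whole chain is decreasing.

Among the points of $D$ and the midpoints of consecutive points, let $z(\ii)$ be the one that meets exactly the levels $x$ with $\ii\in P_x$. The map $z$ preserves $\mathsf0$, $\cap$, and $\cup$ because the $P_x$ are prime. It preserves complement because $P_{x'}=P_x^\dagger$. So it is evaluation at an assignment, which satisfies the premises and violates $(\ii_0,x_0)$. This proves Proposition~\ref{min}.\epf

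\end{document}
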